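# A Short Complexity Proof for Adaptive Accelerated Tensor Methods under the Hölder Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Grapiglia and Nesterov on their adaptive accelerated tensor method. For a convex objective whose $p$th derivative is $\nu$-Hölder continuous, the theorem bounds the number of iterations by $\mathcal O(\epsilon^{-1/(p+\nu)})$ if $\nu$ is known, and by $\mathcal O(\epsilon^{-p/[(p+1)(p+\nu-1)]})$ if it is not. The algorithm and its inexactness conditions are unchanged, and no constant is larger than in the original statement. The key is one inequality for the trial points that the line search *rejects*. It follows from the arithmetic–geometric mean inequality and settles both cases.

## 1. Introduction

### 1.1. Motivation

Nesterov's acceleration of the cubically regularized Newton method [10] was extended to derivatives of any order in [2, 15, 12]. Grapiglia and Nesterov [8] then constructed a version that accepts inexact steps, searches for its regularization parameter, and need not know the Hölder exponent $\nu$. Its complexity is given by Theorem 4.5 of [8].

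The usual analysis of these schemes has two parts. The first shows that a trial point passes an inner-product test once the regularization is large. One squares a residual bound and then eliminates the step length by studying a univariate function [10, 15, 12, 13]. In [8] this is done twice, for known and for unknown $\nu$, and the second case also needs a lower bound on the step length (Lemmas A.6, A.7 and A.3 there). The second part converts the test into a rate, using estimating functions and the uniform convexity of a power of the norm.

Song, Jiang and Ma [14] gave a concise general framework for the second part, which still rests on uniform convexity and takes $\nu$ as an input. Other algorithms, based on [9], attain faster rates [14, 4]. Doikov [6] has a short analysis of a different scheme for $p=2$ and $\nu=1$ with known constants. These results do not cover the adaptive method of [8].

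Here we simplify both parts for that method.

1. At a rejected trial point, we show that the residual is at least half as large as the gradient *and* half as large as the regularization term. The bounds for known and unknown $\nu$ follow in a few lines, with no univariate minimization and no step-length lemma.

2. We obtain the rate by adding two inequalities, one from the convexity of the objective and one from the parallelogram law. Neither estimating functions nor a uniform convexity lemma is needed.

We have not seen the first argument elsewhere. The second combines known devices, whose sources are given in Section 3.3. The lower complexity bound in [8] is an independent result and is not considered here.

### 1.2. Contents

Section 2 fixes the problem and the assumptions. Section 3 recalls the method and proves the main result, Theorem 3.3. The lemma on rejected points is proved in Appendix A.

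### 1.3. Notations and Generalities

Let $\mathbb E$ be a real vector space of finite dimension with dual $\mathbb E^*$. A self-adjoint positive definite operator $B:\mathbb E\to\mathbb E^*$ defines the norms $\|x\|=\langle Bx,x\rangle^{1/2}$ and $\|s\|_*=\langle s,B^{-1}s\rangle^{1/2}$. Multilinear forms carry the induced operator norm. The Taylor polynomial of order $p$ of $f$ at $y$ is

$$\Phi_y(x)=f(y)+\sum_{j=1}^p\frac1{j!}D^jf(y)[x-y]^j .$$

## 2. Problem Statement

Let $f:\mathbb E\to\mathbb R$ be convex and $p$ times differentiable, $p\ge2$, with a minimizer $x^*$ and $f^*=f(x^*)$. Starting from $x_0$, we seek a point with $f(x)-f^*<\epsilon$. The assumptions are those of [8].

**H1.** For some $\nu\in[0,1]$,
$$H_f:=\sup_{x\ne y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|^\nu}<+\infty .$$

**H2.** There is $D_0<+\infty$ such that $\|x-x^*\|\le D_0$ whenever $f(x)\le f(x_0)$.

For a unit vector $u$, apply Taylor's formula with Lagrange remainder to $\tau\mapsto\langle\nabla f(y+\tau(x-y)),u\rangle$. Under H1 this gives

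$$\|\nabla f(x)-\nabla\Phi_y(x)\|_*\le\frac{H_f}{(p-1)!}\|x-y\|^{p+\nu-1}. \tag{2.1}$$

Put $\alpha=\nu$ if $\nu$ is known and $\alpha=1$ otherwise, and let

$$q=p+\alpha,\qquad m=\frac q{q-1}\in(1,2].$$

The model of $f$ at $y$ with parameter $M>0$ is

$$\Omega_{y,M}(x)=\Phi_y(x)+\frac M{p!}\|x-y\|^q .$$

## 3. Accelerated tensor schemes

### 3.1. The method and its rate

The following scheme is Algorithm 4 of [8]. In Step 3 we have dropped an additive constant from the function being minimized, which does not affect the iterates.

> **Algorithm 1. Adaptive Accelerated Tensor Method [8]**
>
> **Step 0.** Take $x_0\in\mathbb E$, $H_0>0$ and $\theta\ge0$. Put $v_0=x_0$, $s_0=0$, $A_0=0$ and $t=0$.
>
> **Step 1.** Try $M=H_t,\,2H_t,\,4H_t,\dots$ as follows, until a trial is accepted.
>
> **Step 1.1.** Define $a>0$ and $y$ by
> $$a^q=\frac{(p-1)!}{2^{3p-1}M}(A_t+a)^{q-1},\qquad y=\frac{A_tx_t+av_t}{A_t+a}. \tag{3.1}$$
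>
> **Step 1.2.** Find a trial point $x^+$ with
> $$\Omega_{y,M}(x^+)\le f(y),\qquad\|\nabla\Omega_{y,M}(x^+)\|_*\le\theta\|x^+-y\|^{q-1}. \tag{3.2}$$
>
> **Step 1.3.** Accept the trial if
> $$\langle\nabla f(x^+),y-x^+\rangle\ge\frac14\left[\frac{(p-1)!}M\right]^{m-1}\|\nabla f(x^+)\|_*^m. \tag{3.3}$$
>
> **Step 2.** Call the accepted values $M_t$, $a_t$, $y_t$ and $x_{t+1}$. Put $A_{t+1}=A_t+a_t$ and $H_{t+1}=M_t/2$.
>
> **Step 3.** Put $s_{t+1}=s_t+a_t\nabla f(x_{t+1})$ and
> $$v_{t+1}=\arg\min_{x}\left\{\langle s_{t+1},x\rangle+\tfrac1q\|x-x_0\|^q\right\}.$$
> Increase $t$ by one and return to Step 1.

Write $\Delta_t=f(x_t)-f^*$. The first result does not depend on how $M_t$ is found, so it also covers the general scheme of [8, Theorem 4.3].

**Theorem 3.1.** *If $M_t\le\bar M$ for $t=0,\dots,T-1$, then*

$$\Delta_t\le\frac{2^{3p-1}\bar M\,q^{q-1}\|x_0-x^*\|^q}{(p-1)!\;t^q},\qquad1\le t\le T. \tag{3.4}$$

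*Proof.* By Young's inequality and its equality case,

$$\varphi(s):=\tfrac1m\|s\|_*^m=\max_x\left\{\langle s,x_0-x\rangle-\tfrac1q\|x-x_0\|^q\right\}. \tag{3.5}$$

For $s=s_t$ the maximum is attained at $v_t$. Fix $t<T$, and put $g=\nabla f(x_{t+1})$ and $w=a_tg=s_{t+1}-s_t$. Raising the equation for $a_t$ in (3.1) to the power $m-1$ and inserting it into (3.3), we get

$$A_{t+1}\langle g,y_t-x_{t+1}\rangle\ge2^{(3p-1)(m-1)-2}\|w\|_*^m\ge2^{2-m}\|w\|_*^m\ge2\varphi(w),$$

because $p(m-1)\ge1$ and $2^{m-1}\le m$. Hence, by the convexity of $f$ and the definition of $y_t$,

$$\begin{aligned}A_{t+1}\Delta_{t+1}-A_t\Delta_t&\le A_t\langle g,x_{t+1}-x_t\rangle+a_t\langle g,x_{t+1}-x^*\rangle\\&=\langle w,v_t-x^*\rangle-A_{t+1}\langle g,y_t-x_{t+1}\rangle\\&\le\langle w,v_t-x^*\rangle-2\varphi(w).\end{aligned} \tag{3.6}$$

Since $\tau\mapsto\tau^{m/2}$ is concave and subadditive, the parallelogram law gives

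$$\varphi(s_t+w)+\varphi(s_t-w)\le\tfrac2m\left(\|s_t\|_*^2+\|w\|_*^2\right)^{m/2}\le2\varphi(s_t)+2\varphi(w).$$

Taking $x=v_t$ in (3.5) shows that $\varphi(s_t-w)\ge\varphi(s_t)-\langle w,x_0-v_t\rangle$. Therefore

$$\varphi(s_{t+1})-\varphi(s_t)\le\langle w,x_0-v_t\rangle+2\varphi(w). \tag{3.7}$$

Add (3.6) and (3.7), sum over the iterations, and take $x=x^*$ in (3.5). For every $t\le T$ this yields

$$A_t\Delta_t\le\langle s_t,x_0-x^*\rangle-\varphi(s_t)\le\tfrac1q\|x_0-x^*\|^q .$$

Finally, the concavity of $\tau\mapsto\tau^{1/q}$ and (3.1) give, for $t<T$,

$$A_{t+1}^{1/q}-A_t^{1/q}\ge\frac{a_t}{qA_{t+1}^{(q-1)/q}}\ge\frac1q\left[\frac{(p-1)!}{2^{3p-1}\bar M}\right]^{1/q}.$$

Thus $A_t\ge\frac{(p-1)!}{2^{3p-1}\bar M}(t/q)^q$, and (3.4) follows. ∎

### 3.2. Complexity bounds

It remains to bound $M_t$. Let $R(\epsilon)=\sup\{\|x-x^*\|:f(x)\le f^*+\epsilon\}$, and define

$$N(\epsilon)=\begin{cases}\dfrac2m\big(H_f+\theta(p-1)!\big),&\nu\text{ known},\\[3mm]\max\left\{4\theta(p-1)!,\ (4H_f)^{\frac p{p+\nu-1}}\left(\dfrac{R(\epsilon)}\epsilon\right)^{\frac{1-\nu}{p+\nu-1}}\right\},&\nu\text{ unknown}.\end{cases}$$

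As in [8], we consider a run that has not yet reached the accuracy $\epsilon>0$:

$$\Delta_0\ge\epsilon\quad\text{and}\quad f(x^+)-f^*\ge\epsilon\ \text{ for all trial points of iterations }0,\dots,T-1. \tag{3.8}$$

Under H2, the first inequality implies $R(\epsilon)\le D_0$.

**Lemma 3.2.** *Assume H1 and (3.8), and also H2 if $\nu$ is unknown. Then, for every $t<T$, Step 1 terminates with $M_t\le2\max\{H_0,N(\epsilon)\}$. These $T$ iterations use at most $2T+\log_2\max\{1,N(\epsilon)/H_0\}$ trials.*

*Proof.* We claim that every rejected value $M$ is at most $N(\epsilon)$. If $\nu$ is known, this is Lemma A.1(a). Otherwise, let $\tau=\epsilon/(f(x^+)-f^*)\in(0,1]$ and $z=x^*+\tau(x^+-x^*)$. Convexity gives $f(z)\le f^*+\epsilon$ and

$$\epsilon=\tau\big(f(x^+)-f^*\big)\le\langle\nabla f(x^+),z-x^*\rangle\le R(\epsilon)\|\nabla f(x^+)\|_* .$$

The claim now follows from Lemma A.1(b).

Hence the doubling stops. Moreover, $H_{t+1}=M_t/2$ is either $H_t/2$ or a rejected value, so $H_{t+1}\le\max\{H_0,N(\epsilon)\}$ by induction. Iteration $t$ uses $2+\log_2(H_{t+1}/H_t)$ trials, and summing gives the last assertion. ∎

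We can now prove the main result.

**Theorem 3.3.** *Let $\epsilon\in(0,1)$. Assume H1 and (3.8), and also H2 if $\nu$ is unknown. Then the iterates of Algorithm 1 satisfy*

$$f(x_t)-f^*\le\frac{2^{3p}\max\{H_0,N(\epsilon)\}(p+\alpha)^{p+\alpha-1}\|x_0-x^*\|^{p+\alpha}}{(p-1)!\;t^{p+\alpha}},\qquad1\le t\le T. \tag{3.9}$$

*If $\nu$ is known, then*

$$T\le\left[\frac{2^{3p}K_1(p+\nu)^{p+\nu-1}\|x_0-x^*\|^{p+\nu}}{(p-1)!}\right]^{\frac1{p+\nu}}\epsilon^{-\frac1{p+\nu}}, \tag{3.10}$$

*where $K_1=\max\left\{H_0,\ \frac{2(p+\nu-1)}{p+\nu}\big(H_f+\theta(p-1)!\big)\right\}$. If $\nu$ is unknown, then*

$$T\le\left[\frac{2^{3p}K_2(p+1)^p\|x_0-x^*\|^{p+1}}{(p-1)!}\right]^{\frac1{p+1}}\epsilon^{-\frac p{(p+1)(p+\nu-1)}}, \tag{3.11}$$

*where $K_2=\max\left\{H_0,\ 4\theta(p-1)!,\ (4H_f)^{\frac p{p+\nu-1}}D_0^{\frac{1-\nu}{p+\nu-1}}\right\}$.*

*Proof.* Theorem 3.1 and Lemma 3.2 give (3.9). For $T\ge1$ the iterate $x_T$ is a trial point, so $\Delta_T\ge\epsilon$. If $\nu$ is known, $\max\{H_0,N(\epsilon)\}=K_1$. Otherwise, $R(\epsilon)\le D_0$ and $\epsilon<1$ give $\max\{H_0,N(\epsilon)\}\le K_2\,\epsilon^{-\frac{1-\nu}{p+\nu-1}}$. Taking $t=T$ in (3.9) and solving for $T$, we obtain (3.10) and (3.11). ∎

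### 3.3. Discussion

Theorem 3.3 contains Theorem 4.5 of [8]. The bounds there are recovered by the following weakenings:

- replace $t$ by $t-1$ in the denominator of (3.9), and add $1$ to the right-hand sides of (3.10) and (3.11);
- replace $\frac2m=\frac{2(p+\nu-1)}{p+\nu}$ by $p+\nu-1$ when $\nu$ is known;
- replace $R(\epsilon)$ and $D_0$ by $4R(\epsilon)$ and $4D_0$ when $\nu$ is unknown.

In the same way, Lemma 3.2 contains the oracle bound of [8, Lemma 4.4], which counts one call per trial.

Several ingredients are borrowed. Tracking the conjugate $\varphi(s_t)$ is the technique of dual averaging [11], and the quantity that telescopes is the Bregman energy of [15] written in the dual variable. The inequality preceding (3.7) is of Clarkson's type [5], and passing from it to a one-sided bound with constant $2$ is familiar from the von Bahr–Esseen inequality [1]. The growth estimate for $A_t$ appears in [14, Lemma 2.6]. The bound $\|\nabla f(x^+)\|_*\ge\epsilon/R(\epsilon)$ is [7, Lemma A.5], the counting of trials follows [8], and conditions (3.2) come from [3].

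The residual $e$ in Appendix A is, up to scaling, the one in the relative error condition of [9]. Expanding its square is also the first step of [10, Lemma 6] and of the corresponding lemmas in [8]. Failed tests are used in [4] as well, but there the test is itself a bound on the residual. What we add is inequality (A.2) for the test (3.3), and the derivation of both bounds on $M$ from it.

**Remark 3.4.** Lemma A.1 also gives the order of complexity of the method without acceleration, Algorithm 2 of [8], although not the constants stated there. That method takes $y=x_t$ and replaces (3.3) by

$$f(x_t)-f(x^+)\ge\frac{\|\nabla f(x^+)\|_*^m}{8(p+1)!\,M^{m-1}}.$$

Assume H1, H2 and (3.8). By convexity, a point that fails this test also fails (3.3). So $M_t\le\bar M:=2\max\{H_0,N(\epsilon)\}$, exactly as in Lemma 3.2. The method is monotone, so $\Delta_{t+1}\le D_0\|\nabla f(x_{t+1})\|_*$, and hence

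$$\Delta_t-\Delta_{t+1}\ge\Delta_{t+1}^m/C,\qquad C=8(p+1)!\,\bar M^{m-1}D_0^m .$$

Each interval $[2^j\epsilon,2^{j+1}\epsilon)$ therefore contains at most $1+C(2^j\epsilon)^{1-m}$ of the numbers $\Delta_0,\dots,\Delta_T$. Summing over $0\le j\le\log_2(\Delta_0/\epsilon)$ gives

$$T\le\log_2\frac{\Delta_0}\epsilon+\frac{C\epsilon^{1-m}}{1-2^{1-m}}=\mathcal O\big(\epsilon^{-1/(p+\nu-1)}\big),$$

whether or not $\nu$ is known.

## 4. Conclusion

We have proved the complexity theorem for the adaptive accelerated tensor method of [8], for known and unknown Hölder exponent, from Taylor's formula and elementary inequalities. Accepted trials are handled by convexity and the parallelogram law. The Hölder condition enters only at rejected trials, where a single estimate bounds the regularization parameter in both cases. The exponents are those of [8], and we make no claim that the one in (3.11) is sharp for this method.

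## Appendix A. Auxiliary Results

The following lemma shows that the test (3.3) can fail only when $M$ is small.

**Lemma A.1.** *Assume H1. Let $y\in\mathbb E$ and $M>0$, and suppose that $x^+$ satisfies the second inequality in (3.2) but violates (3.3).*

*(a) If $\alpha=\nu$, then $M<\frac2m\big(H_f+\theta(p-1)!\big)$.*

*(b) If $\alpha=1$ and $M\ge4\theta(p-1)!$, then $M^{p+\nu-1}\|\nabla f(x^+)\|_*^{1-\nu}<(4H_f)^p$.*

*Proof.* Put

$$h=y-x^+,\quad r=\|h\|,\quad g=(p-1)!\,\nabla f(x^+),\quad G=\|g\|_*,\quad P=Mr^{q-1}.$$

We have $r>0$, since otherwise (3.2) gives $\nabla f(x^+)=0$ and (3.3) holds. Consider the residual

$$e=g-\tfrac qpMr^{q-2}Bh=(p-1)!\left[\nabla f(x^+)-\nabla\Phi_y(x^+)+\nabla\Omega_{y,M}(x^+)\right].$$

By (2.1) and (3.2),

$$\|e\|_*\le H_fr^{p+\nu-1}+\theta(p-1)!\,r^{q-1}. \tag{A.1}$$

The failure of (3.3) reads $4\langle g,h\rangle<M^{1-m}G^m$. Multiply it by $Mr^{q-2}$ and use $(q-1)(2-m)=q-2$. The weighted arithmetic–geometric mean inequality then gives

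$$4Mr^{q-2}\langle g,h\rangle<G^mP^{2-m}\le\tfrac m2G^2+\left(1-\tfrac m2\right)P^2 .$$

Since $1\le q/p\le3/2$ and $m\le2$, it follows that

$$\begin{aligned}\|e\|_*^2&=G^2+\left(\tfrac qp\right)^2P^2-\tfrac{2q}pMr^{q-2}\langle g,h\rangle\\&>G^2+P^2-\tfrac34\left[\tfrac m2G^2+\left(1-\tfrac m2\right)P^2\right]\\&\ge\tfrac14G^2+\tfrac m2P^2\;\ge\;\tfrac14\left(G^2+m^2P^2\right).\end{aligned}$$

In particular,

$$\max\{G,\ mP\}<2\|e\|_* . \tag{A.2}$$

(a) Here $p+\nu-1=q-1$, so (A.1) and (A.2) give $mMr^{q-1}<2\big(H_f+\theta(p-1)!\big)r^{q-1}$, as required.

(b) Here $P=Mr^p$, and the last term in (A.1) is at most $P/4$. For $Z=\max\{G,P\}$, inequalities (A.1) and (A.2) give $Z<2H_fr^{p+\nu-1}+Z/2$, that is, $Z<4H_fr^{p+\nu-1}$. Therefore

$$G^{1-\nu}(Mr^p)^{p+\nu-1}\le Z^p<(4H_f)^p\,r^{p(p+\nu-1)}.$$

The powers of $r$ cancel, and $G\ge\|\nabla f(x^+)\|_*$ completes the proof. ∎
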